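\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Tc}{T_{\mathrm{cons}}}
\newcommand{\Th}{T_{\mathrm{hit}}}
\newcommand{\one}{\mathbf{1}}

\title{Averaging and Random Walks on Networks\\ that Switch One Edge at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how slow neighbor averaging and the simple random walk
can be on a connected network that changes one edge at a time. On a fixed
network with $n$ nodes, consensus and hitting take $O(n^3)$ steps. On a network
that changes freely, they can take exponentially many. We show that if one edge
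is inserted, deleted or moved every $\tau\ge1$ steps on average, the worst case
is $\exp\big(\widetilde\Theta(1+\min\{n/\tau,\,n^{5/6}\tau^{-1/3}\})\big)$.
In particular, it is $\exp(n^{5/6+o(1)})$ when an edge may change at every step,
and the exponent has a phase transition at $\tau=n^{1/4}$. The upper bounds treat
the network as a switched system and balance the progress made within each mode
against the cost of the switches. For fast switching, this balance is carried out
separately for each order of magnitude of the state. An explicit network gives
the lower bounds.
\end{abstract}

\section{Introduction}

Agents in a network often share information in one of two elementary ways. They
repeatedly average their values with those of their neighbors, or they pass a
token to a random neighbor. Neither method needs any knowledge of the topology,
so both are natural for networks that change over time. However, both can become
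exponentially slow on such networks, even if the network is always connected
\cite{AKL,OT}. The standard examples replace a constant fraction of the edges at
every step. They leave open what happens when links change one at a time, as in
the usual model of dynamic graph algorithms.

We approach this question with the idea that Gadginmath, Tripathi and
Pasqualetti~\cite{GTP} use to combine heterogeneous learning algorithms. Each
algorithm is a mode of a switched system and has its own Lyapunov function. Every
switch is charged for the change of function, and a bound on the frequency of
switches ensures net progress. Here the modes are the graphs. With suitable
measures of progress, this accounting gives the correct exponent at every
switching frequency.

\subsection{Problem Statement}

Let $G_t=(V,E_t)$, $t=0,1,\dots$, be undirected simple graphs on a set $V$ of $n$
vertices. The sequence is fixed in advance. Let $d_t(v)$ be the degree of $v$, and
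define
\begin{equation}\label{eq:P}
(P_tx)(v)=x(v)+\frac{\Delta_tx(v)}{w_t(v)},\qquad
\Delta_tx(v)=\sum_{u:\{u,v\}\in E_t}\big(x(u)-x(v)\big).
\end{equation}
We treat the two standard weight rules together. The rule $w_t=2d_t$ gives the
lazy simple random walk. The rule $w_t=d_t+1$ gives equal-neighbor
averaging~\cite{JLM}, that is, the simple random walk with a loop at each vertex.
Let $N(t_1,t_2)$ be the number of \emph{switches}, meaning times $t_1\le t<t_2$
with $G_{t+1}\ne G_t$. Fix $\tau\ge1$ and $1\le N_0\le n$. We call the sequence
\emph{admissible} if the following hold.
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item Every $G_t$ is connected, and each switch inserts at most one edge and
deletes at most one edge.
\item $N(t_1,t_2)\le N_0+(t_2-t_1)/\tau$ for all $t_1<t_2$.
\end{enumerate}
Thus $\tau$ is the average dwell time and $N_0$ is the chatter bound~\cite{HM}.

Write $\osc x=\max x-\min x$. The \emph{consensus time} $\Tc(n,\tau)$ is the least
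$T$ such that $x_{t+1}=P_tx_t$ gives $\osc x_T\le\frac12\osc x_0$ for every
admissible sequence and every $x_0$. The \emph{hitting time} $\Th(n,\tau)$ is the
supremum, over admissible sequences and pairs of vertices, of the expected time
that the walk with transition matrices $P_0,P_1,\dots$ takes to go from one vertex
to the other. We seek the growth of these two quantities.

\subsection{Related Work}

The closest works are those of Avin, Kouck\'y and Lotker~\cite{AKL} and of
Olshevsky and Tsitsiklis~\cite{OT}. The first proves exponential hitting times on
a star whose center keeps moving. It also raises the issue of slow evolution, and
obtains superpolynomial bounds when the graph changes once in $n^{1-\epsilon}$
steps, with no limit on the number of edges changed. The second proves a
polynomial consensus time when all degrees are constant. It also records the
general bound $O(n^n)$, and proves an exponential lower bound, due to Cao,
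Spielman and Morse, when vertices swap degrees.

If all graphs have the same stationary distribution, mixing and hitting take
$O(n^3)$ steps \cite{SZ,SS}. Results for a varying stationary distribution assume
that it stays close to a fixed one in a suitable sense \cite{SCZ,CB}, that the
edges evolve randomly~\cite{CSZ}, or that they evolve monotonically~\cite{LP}.
Under (A1) and (A2), a degree can oscillate between $1$ and $n-1$, so these
results do not apply. Limits on the number of edge changes per step are studied
in~\cite{MRKG}, for the different question of accelerating gossip. We know of no
earlier subexponential upper bound, or superpolynomial lower bound, for $\Tc(n,1)$
or $\Th(n,1)$.

The dwell-time method of~\cite{GTP} goes back to Hespanha and Morse~\cite{HM}. We
borrow the method but use no theorem from either paper. We also borrow three
classical ideas: estimating the logarithm of a positive solution~\cite{Moser},
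the $t^{1/3}$ exploration rate of a walk on a fixed graph~\cite{BF}, and ranking a
partial order by its longest chains~\cite{Mirsky}.

\subsection{Contributions}

We determine $\ln\Tc$ and $\ln\Th$ for every dwell time $\tau\ge1$. For
$\tau\le n^{1/4}$ they have order $n^{5/6}\tau^{-1/3}$, up to a factor $\ln^2n$.
This is the main result. For $\tau\ge n^{1/4}$ they have order $n/\tau$, up to an
additive $O(\ln n)$. The main new tools are an estimate showing that a switch
matters only near the magnitude of the values at its endpoints, and a network that
carries vertices from large values to small values with few switches.

\section{Averaging as a Switched System}

The update~\eqref{eq:P} fuses the old value of $v$ with the mean of its neighbors,
and gives that mean the weight $d_t(v)/w_t(v)$. The matrix $w_t(v)P_t(v,u)$ is
symmetric, so $w_t$ is stationary for $P_t$. Its entries are at least $1$ when
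$u=v$ or $\{u,v\}\in E_t$. Moreover $2\le w_t\le2n$, and inserting an edge raises
$\sum_vw_t(v)$ by at most $4$. We study consensus and hitting through one class of
trajectories.

\begin{definition}[\textbf{Supersolution}]
A sequence $x_0,\dots,x_T\in[0,1]^V$ is a \emph{supersolution} if
$x_{t+1}\ge P_tx_t$ and $\max x_t\ge\frac12$ for all $t$.
\end{definition}

For a supersolution, $\min x_t$ is nondecreasing, and
\begin{equation}\label{eq:step}
x_{t+1}(v)\ge\frac{x_t(u)}{2n}\qquad\text{if $u=v$ or $\{u,v\}\in E_t$.}
\end{equation}
For example, fix $o\in V$ and set
\begin{equation}\label{eq:h}
h_0=\one_o,\qquad h_{t+1}(o)=1,\qquad h_{t+1}(v)=(P_th_t)(v)\quad(v\ne o).
\end{equation}
This is a supersolution. The value $h_T(v)$ is the probability that the walk from
$v$ with matrices $P_{T-1},\dots,P_0$ visits $o$.

\begin{lemma}[\textbf{Reduction to supersolutions}]\label{lem:red}
Let $0<\delta\le\frac12$. Suppose that $\min x_T\ge\delta$ for every supersolution
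along every admissible sequence. Then $\Th\le T/\delta$ and
$\Tc\le T\lceil1/\delta\rceil$.
\end{lemma}
\begin{proof}
Admissibility is preserved by time shifts, and by reversing a finite segment and
keeping the graph constant afterwards. By~\eqref{eq:h}, the walk therefore visits
$o$ with probability at least $\delta$ in each block of $T$ steps. For consensus,
let $x_0\in[0,1]^V$. The maximum of $x_t$ is nonincreasing, so either
$\max x_T<\frac12$ or the trajectory is a supersolution. In both cases
$\osc x_T\le1-\delta$. Rescale and repeat.
\end{proof}

\begin{remark}[\textbf{Naive accounting}]
The variance with respect to $w_t$ is a Lyapunov function for mode $G_t$. It may
contract by as little as $\beta=1-\Theta(n^{-3})$ per step, while one new edge can
multiply it by a constant $\mu>1$. The usual condition
$\tau>\ln\mu/\ln(1/\beta)$ then requires $\tau$ of order $n^3$. It gives no bound
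for faster switching.
\end{remark}

\section{Effect of the Switching Signal}

The following theorem covers all dwell times.

\begin{theorem}[\textbf{Worst-case consensus and hitting times}]\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for both weight
rules, all sufficiently large $n$, and all $1\le N_0\le n$. Let $T^*$ be either
$\Tc(n,\tau)$ or $\Th(n,\tau)$.
\begin{enumerate}[label=(\roman*)]
\item If $\tau\ge n^{1/4}$, then
$\;c\,e^{cn/\tau}\le T^*\le Cn^3e^{Cn/\tau}$.
\item If $1\le\tau\le n^{1/4}$, then
\[
\exp\big(c\,n^{5/6}\tau^{-1/3}\big)\le T^*\le
\exp\big(C\,n^{5/6}\tau^{-1/3}\ln^2n\big).
\]
\end{enumerate}
The lower bounds hold even if consecutive switches must be at least $\tau$ steps
apart.
\end{theorem}

The upper bounds are proved in Appendices~\ref{app:slow} and~\ref{app:fast}. Both
lower bounds are proved in Appendix~\ref{app:lower}.

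\begin{remark}[\textbf{Consequences}]
With one switch per step, $T^*=\exp(n^{5/6+o(1)})$. The worst case is polynomial
if and only if $\tau=\Omega(n/\ln n)$. For $\tau\ge n$ it is $O(n^3)$, the order
already attained by the fixed barbell graph. By a union bound, the upper bounds
also hold for the cover time, with an extra factor $O(\ln n)$.
\end{remark}

\begin{remark}[\textbf{Dwell time within a band}]
Part (i) uses the Lyapunov function $\sum_vw_t(v)\ln(1/x_t(v))$ of the current
mode. For part (ii), we divide $(0,1)$ into geometric bands and measure progress
by the number of vertices above a band. Each switch disturbs only a bounded number
of bands, so a typical band has a dwell time much longer than $\tau$. A
disturbance costs at most the number of vertices in the band. We show that a
moving band can avoid ever holding more than $\sqrt n$ vertices.
\end{remark}

\section{A Worst-Case Network}

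This section describes the construction of Appendix~\ref{app:lower} informally.
Regard $h_t$ as a temperature and $o$ as a heat source. The aim is to keep some
vertex exponentially cold.

Consider a chain of order $m\approx n/L$ units, each made of a path and a clique
with about $L$ vertices. The temperature can halve from each unit to the next, and
this profile advances by one unit in about $L^3$ steps. To keep up with it, we
dismantle units at the hot end and build new ones at the cold end. This costs
about $L^2$ switches per unit.

The new units need cold vertices, so the dismantled vertices must be cooled. A
clique with about $\sqrt s$ vertices has as many edges as a star with $s$ vertices.
It can therefore halve the temperature of the star while its own temperature
doubles. We move about $\sqrt n$ stars of size $s=\sqrt n$ toward the cold end
against a stream of such cliques, as in a counterflow heat exchanger. Cliques are
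built at the front of this convoy and dismantled at its rear. Advancing the convoy
by one unit costs about $\sqrt n$ switches.

The schedule is feasible when $\tau(L^2+\sqrt n)\ll L^3$. This gives
$m\approx\min\{n/\tau,\,n^{5/6}\tau^{-1/3}\}$, and the two costs are equal at
$\tau=n^{1/4}$.

\section{Conclusions and Future Work}

We determined the worst-case exponent of consensus and hitting times on connected
networks that change one edge at a time. A factor $\ln^2n$ in the exponent remains
open for $\tau\le n^{1/4}$. Other open cases are networks in which polynomially
many edges change per step, and networks that are connected only over windows of
time.

\appendix

\section{Upper Bound for Slow Switching}\label{app:slow}

A sequence admissible for some $\tau>n$ is also admissible for $\tau=n$. We may
therefore assume $432\le\tau\le n$. For a supersolution, put
\[
D_t=\ln(1/\min x_t),\qquad \Phi_t=\sum_vw_t(v)\ln(1/x_t(v)).
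\]
Then $D_t$ is nonincreasing and $0\le\Phi_t\le2n^2D_t$. By connectivity
and~\eqref{eq:step}, the set $\{x_t\ge\frac12(2n)^{-t}\}$ gains a vertex at each
step until it equals $V$. Hence $D_n\le\ln2+n\ln(2n)$.

\emph{Progress within a mode.} Let $\psi(r)=r-1-\ln r\ge0$ and $x>0$. Stationarity
gives
\[
\sum_vw(v)\ln\frac{Px(v)}{x(v)}=\sum_{v,u}w(v)P(v,u)\,
\psi\Big(\frac{x(u)}{Px(v)}\Big).
\]
Take a simple path $v_0,v_1,\dots$ from a maximum of $x$ to a minimum. Keep only
the terms with $v=v_i$ and $u\in\{v_i,v_{i+1}\}$. We have
$\min_{z>0}[\psi(a/z)+\psi(b/z)]=2\ln\cosh(\frac12\ln\frac ab)$. Pad the resulting
sum with zeros to $n$ terms and use convexity of $\ln\cosh$. This gives
\begin{equation}\label{eq:diss}
\sum_vw(v)\ln\frac{Px(v)}{x(v)}\ge
2n\ln\cosh\Big(\frac1{2n}\ln\frac{\max x}{\min x}\Big).
\end{equation}

\emph{Cost of the switches.} Suppose that $a\ge n$, that $D:=D_a\ge432n/\tau$, and
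that $D_t>D/2$ for $a\le t<a+\ell$. At these times
$\ln(\max x_t/\min x_t)\ge D/3$. Put $\rho=\min\{D/n,1\}\ge432/\tau$. Since
$\ln\cosh z\ge\frac13\min\{z^2,z\}$ for $z\ge0$, the right side of~\eqref{eq:diss}
is at least $D\rho/54$. A switch raises $\Phi$ by at most $4D$. Therefore
\[
\frac{\ell D\rho}{54}\le2n^2D+4D\Big(N_0+\frac\ell\tau\Big)
\le6n^2D+\frac{\ell D\rho}{108}.
\]
So $D$ halves within $648n^2(1+n/D)$ steps. Summing over the halvings, we get
$D_T\le432n/\tau$ for some fixed $T=O(n^2(\ln n+\tau))=O(n^3)$.
Lemma~\ref{lem:red} gives the upper bound in Theorem~\ref{thm:main}(i). \qed

\section{Upper Bound for Fast Switching}\label{app:fast}

Fix a supersolution $x_0,\dots,x_T$. Put
\[
M_k=(2n)^{8(k+1)},\qquad M=M_{\lceil\log_2n\rceil},\qquad\Lambda=M^7,
\]
so that $\ln\Lambda=O(\ln^2n)$. For $j\ge1$, \emph{band $j$} is the interval
$[\Lambda^{-j-1},\Lambda^{-j})$. Let
\[
H_j(t)=\#\{v:x_t(v)\ge\Lambda^{-j}\}.
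\]
Note that $H_j(t)\ge1$. A \emph{change} is a pair $(t,e)$ with
$e\in E_t\triangle E_{t+1}$. For $t\le T-2$, its \emph{readings} are the six
numbers $x_r(v)$ with $v\in e$ and $r\in\{t,t+1,t+2\}$. An interval $[a,b]$ is
\emph{quiet} for band $j$ if no change $(t,e)$ with $a\le t\le b-2$ has a reading
in that band.

\subsection{Progress in a quiet band}

In this subsection, $[a,b]$ is quiet for band $j$ and $b-a\le n$. We write
$\alpha=\Lambda^{-j-1}$ and $\beta=\Lambda^{-j}=M^7\alpha$.

\begin{lemma}[\textbf{Persistence}]\label{lem:pers}
If $a\le t\le t'\le b$, $M\alpha\le\lambda\le\beta$ and $x_t(v)\ge\lambda$, then
$x_{t'}(v)>\lambda/M$.
\end{lemma}
\begin{proof}
We prove the statement for $t'-t\le2^k$, with $M_k$ in place of $M$, by induction
on $k\le\lceil\log_2n\rceil$. The case $k=0$ follows from~\eqref{eq:step}. Assume
it for $k$. Then, for $0\le t'-t\le2^k$,
\begin{equation}\label{eq:ind}
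x_t(v)\ge\beta\ \Rightarrow\ x_{t'}(v)>\beta/M_k,\qquad
x_{t'}(v)\le\alpha\ \Rightarrow\ x_t(v)<M_k\alpha.
\end{equation}
Fix $[a',b']\subseteq[a,b]$ with $b'-a'\le2^k$. We compare the dynamics on this
interval with the dynamics on one fixed graph.

For a change $(t,e)$ with $a'\le t\le b'-2$, let $r\in\{t,t+1\}$ be the index with
$e\in E_r$. Call the change \emph{cold} if $x_r\le\alpha$ at both endpoints, and
\emph{hot} otherwise. For a hot change, quietness gives $x_r\ge\beta$ at one
endpoint. Then~\eqref{eq:step} and quietness give $x_{r+1}\ge\beta$ at both
endpoints. A later change of the same edge has either the same $r$ or a larger
one, and in the latter case it is hot by~\eqref{eq:ind}. So the cold changes of
each edge precede its hot changes.

Let $G^\circ=(V,E^\circ)$ give each edge the status that it has after its cold
changes and before its hot changes. Let $P^\circ$ be the matrix~\eqref{eq:P} of
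$G^\circ$, with $P^\circ(v,v)=1$ at isolated vertices. We claim that
\begin{equation}\label{eq:sur}
x_{t+1}(v)\ge\min\big\{\beta/M_k,\ (P^\circ x_t)(v)-2nM_k\alpha\big\}
\qquad(v\in V,\ a'\le t<b').
\end{equation}
This is clear if $v$ has the same neighbors in $G_t$ and $G^\circ$, or if
$x_{t+1}(v)\ge\beta/M_k$. Suppose that neither holds, and let
$e\in E_t\triangle E^\circ$ contain $v$. Then $e$ has a hot change $(t'',e)$ with
$t''<t$, or a cold change $(t'',e)$ with $t''\ge t$. The first would give
$x_{t+1}(v)>\beta/M_k$ by~\eqref{eq:ind}. So the second holds, its index satisfies
$r\ge t$, and both endpoints of $e$ have $x_t<M_k\alpha$.

We also have $x_{t+1}(v)\le M_k\alpha$. If $r\ge t+1$, this follows
from~\eqref{eq:ind}. If $r=t$, then $x_{t+1}(v)$ is a reading smaller than $\beta$,
so it is at most $\alpha$. By~\eqref{eq:step}, $x_t\le2nM_k\alpha$ at $v$ and at its
neighbors in $G_t$. The other neighbors of $v$ in $G^\circ$ are endpoints of edges
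$e$ as above. Hence $(P^\circ x_t)(v)\le2nM_k\alpha$, which proves~\eqref{eq:sur}.

Reversibility and the Cauchy--Schwarz inequality, applied on the component of a
non-isolated vertex $v$, give
\[
(P^\circ)^{2i}(v,v)=\sum_u(P^\circ)^i(v,u)^2\,\frac{w^\circ(v)}{w^\circ(u)}
\ge\frac1{2n^2}.
\]
Thus $(P^\circ)^i(v,v)\ge1/(4n^3)$ for all $i$ and $v$. Let
$\lambda'\le\min\{x_{a'}(v),\beta/M_k\}$. Iterating~\eqref{eq:sur} gives
$x_t\ge\lambda'(P^\circ)^{t-a'}\one_v-2n(t-a')M_k\alpha$ on $[a',b']$. Consequently
\begin{equation}\label{eq:half}
x_{b'}(v)\ge\lambda'/(8n^3)\qquad\text{provided that }\lambda'\ge16n^5M_k\alpha .
\end{equation}

Now let $t'-t\le2^{k+1}$, $M_{k+1}\alpha\le\lambda\le\beta$ and $x_t(v)\ge\lambda$.
Put $\lambda'=\min\{\lambda,\beta/M_k\}$. Then $\lambda'\ge\lambda/M_k$ and
$\lambda'\ge M_{k+1}\alpha=256n^8M_k\alpha$. Split $[t,t']$ into two intervals of
length at most $2^k$. Apply~\eqref{eq:half} with $\lambda'$ on the first and with
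$\lambda'/(8n^3)$ on the second. We obtain
$x_{t'}(v)\ge\lambda'/(64n^6)>\lambda/M_{k+1}$.
\end{proof}

\begin{lemma}[\textbf{Growth}]\label{lem:grow}
We have $H_{j+1}(b)\ge H_j(a)$. If $L$ is a positive integer and $b-a>16L^3$, then
$H_{j+1}(b)\ge\min\{n,H_j(a)+L\}$.
\end{lemma}
\begin{proof}
Let $S=\{x_a\ge\beta\}$ and $Z=\{x_b<\alpha\}$. By Lemma~\ref{lem:pers}, throughout
$[a,b]$ we have $x_t>\beta/M$ on $S$ and $x_t<\beta/M^6$ on $Z$. The two sets are
therefore disjoint, which is the first claim. For the second, assume
$Z\ne\emptyset$ and let $k=n-|S|-|Z|=H_{j+1}(b)-H_j(a)$.

Put $y_t=(1-M^3x_t/\beta)_+$. By convexity, $0\le y_{t+1}\le P_ty_t$. Hence
\begin{equation}\label{eq:en}
\sum_vw_t(v)\big(y_t(v)^2-y_{t+1}(v)^2\big)\ge
\sum_{v,u}w_t(v)P_t(v,u)\big(y_t(u)-P_ty_t(v)\big)^2\ge\frac1{8(k+1)}.
\end{equation}
For the last inequality, take a shortest path $v_0,v_1,\dots$ from $S$ to $Z$ in
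$G_t$. It has at most $k+1$ edges, and $y_t$ rises along it from $0$ to at least
$\frac12$. The two terms with $v=v_i$ and $u\in\{v_i,v_{i+1}\}$ add up to at least
$\frac12(y_t(v_i)-y_t(v_{i+1}))^2$. Now apply Cauchy--Schwarz.

We sum~\eqref{eq:en} over $a+1\le t\le b-2$ and bound the contribution of each
vertex $v$. Call $t$ \emph{early} for $v$ if $x(v)<\beta/M^4$ throughout $[a,t+1]$.
Call it \emph{late} if $x(v)\ge\beta/M^2$ at some time in $[a,t]$. An early step
contributes at most $4n/M$. A late step contributes $0$, by Lemma~\ref{lem:pers}.
All steps are late for $v\in S$ and early for $v\in Z$.

For each of the other $k$ vertices, the remaining steps form an interval. At each
such step, $x_t(v)<\beta/M^2$ and, by Lemma~\ref{lem:pers}, $x_{t+1}(v)>\beta/M^5$.
If $t$ and $t+1$ both remain, then $x_{t+1}(v)$ lies in band $j$, so no change
$(t,e)$ has $v\in e$. Thus $w_t(v)$ is constant on this interval, and the
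contributions telescope to at most that constant.

At a remaining step $t$, inequality~\eqref{eq:step} shows that $v$ has no neighbor
in $S$ in the graph $G_{t-1}$, and no neighbor in $Z$ in the graph $G_{t+1}$. By
(A1), $d_t(v)\le(k-1)+2$, so $w_t(v)\le2(k+1)$. Altogether,
\[
\frac{b-a-2}{8(k+1)}\le2k(k+1)+\frac{4n^3}M\le2k(k+1)+1.
\]
This gives $b-a\le16(k+1)^3$, and so $k\ge L$.
\end{proof}

\subsection{Crowded bands}

Call $(t,j)$ \emph{crowded} if more than $\sqrt n$ vertices have $x_t(v)$ in band
$j$. A \emph{chain} is a sequence of crowded pairs $(t_i,j_i)$ with
$t_{i+1}\ge t_i$ and $j_{i+1}\ge j_i+2$. Let $K$ be the number of changes $(t,e)$
with $0\le t<T$.

\begin{lemma}[\textbf{Chains are short}]\label{lem:chain}
If $T\le n^2$ and $n$ is large, every chain has length at most
$8n^{3/4}+8K/\sqrt n$.
\end{lemma}
\begin{proof}
Let $G^*$ consist of the edges common to $G_0,\dots,G_T$. Call a vertex
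\emph{dense} if its degree in $G^*$ is at least $n^{1/4}$. Choose a maximal set of
dense vertices at pairwise $G^*$-distance at least $3$. Their neighborhoods are
disjoint, so there are at most $n^{3/4}$ of them. Every dense vertex is within
distance $2$ of one of them. The dense vertices thus split into at most $n^{3/4}$
\emph{groups}, with $G^*$-distances at most $4$ within each group.

Fix a chain. We run through $t=0,\dots,T$, maintaining an integer $q$ and a set of
\emph{active} vertices. Initially $q=0$ and the active vertices are those that are
not dense. Put
\[
z(v)=\Lambda^qx_t(v),\qquad F=\sum_{v\text{ active}}w_t(v)\,(1-z(v))_+ .
\]
Initially $F\le2n^{5/4}+4K$. A vertex becomes active, and stays so, as soon as
$z(v)\ge1$. Activation does not change $F$. At each time $t$ we do two things.

\emph{First}, we examine in order the pairs of the chain with $t_i=t$. If
$q\le j_i-1$, we \emph{collect} the pair by setting $q=j_i+1$. Otherwise we
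\emph{skip} it. A collection increases no term of $F$. It takes more than $\sqrt n$
vertices from $z<1/\Lambda$ to $z\ge1$. Each of these vertices either lowers $F$ by
at least $1$ or becomes active.

\emph{Second}, we step to $t+1$. Suppose that no alarm is running and that some
inactive $v$ has $\Lambda^qx_{t+1}(v)\ge1/\Lambda$. Then we start an \emph{alarm},
which lasts for this step and the next four. In each alarm step, $q$ increases by
$1$. By~\eqref{eq:step}, the new value of $z$ at any vertex is then at least the old
value at that vertex and at each of its neighbors. So an alarm step does not
increase $F$, at fixed weights. Also, $z(v)\ge1$ after the first step of the alarm,
so the whole group of $v$ is active when the alarm ends. Each group starts at most
one alarm, and there are at most $5n^{3/4}$ alarm steps.

In any other step, $\sum_{v\in V}w_t(v)(1-z(v))_+$ does not increase, by Jensen's
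inequality and stationarity. The inactive part of this sum decreases by at most
$2n^2/\Lambda$. So $F$ increases by at most $2n^2/\Lambda$, and by at most $1$ over
all such steps. Finally, the replacements of $w_t$ by $w_{t+1}$ add at most $4K$ in
total. Since $F\ge0$, the number of collected pairs is at most
\[
(2n^{5/4}+8K+1+n)/\sqrt n\le3n^{3/4}+8K/\sqrt n .
\]

Suppose that $(t_i,j_i)$ is skipped. Earlier collections set $q$ to at most
$j_i-1$, so $q$ passed from $j_i-1$ to $j_i$ in an alarm step. Different skipped
pairs give different alarm steps. At most $5n^{3/4}$ pairs are therefore skipped.
\end{proof}

\subsection{The dwell-time accounting}

Let $1\le\tau\le n^{1/4}$, and set
\[
L=\Big\lfloor\frac{(\tau\sqrt n)^{1/3}}{20}\Big\rfloor,\qquad\ell=17L^3,\qquad
W=\lceil200\,n^{5/6}\tau^{-1/3}\rceil,\qquad T=W\ell .
\]
For large $n$ we have $\ell\le n$, $T\le n^2$, $W\ge200n^{3/4}$ and $LW\ge9n$. By
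(A1) and (A2),
\[
K\le2N_0+2T/\tau\le W\sqrt n/200 .
\]
By Lemma~\ref{lem:chain}, every chain has length at most $W/8$.

Let $R(t,j)$ be the greatest length of a chain with all times at most $t$ and all
bands at most $j$. It is $0$ for $j\le0$. Put $f_t(j)=j-2R(t,j)$. Then
$f_{t+1}\le f_t$ and $f_t(j)\le f_t(j-1)+1$. If $(t,j)$ is crowded, then
$R(t,j)\ge R(t,j-2)+1$, so $f_t(j-2)\ge f_t(j)$. For $i=1,\dots,W$, define the
moving band
\[
J_i(t)=\min\{j:f_t(j)\ge i+\lfloor t/\ell\rfloor\}.
\]
The properties of $f_t$ give the following.
\begin{enumerate}[label=(\alph*)]
\item $f_t(J_i(t))=i+\lfloor t/\ell\rfloor$. Hence $J_1(t),\dots,J_W(t)$ are
distinct, and $0\le J_i(t)-i-\lfloor t/\ell\rfloor\le W/4$.
\item The pair $(t,J_i(t))$ is never crowded.
\item $J_i$ is nondecreasing, and it increases at every positive multiple of
$\ell$. By (a), it increases at no more than $W/4$ other times.
\end{enumerate}

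Say that a change $(t,e)$ with $t\le T-2$ \emph{disturbs} $J_i$ if it has a reading
in band $J_i(t)$. By (a), each change disturbs at most six of the $J_i$. So some
$J=J_i$ is disturbed by at most $6K/W\le\sqrt n$ changes.

Cut $[0,T]$ at each time $t$ with $J(t)>J(t-1)$, and at $t+1$ for each change
$(t,e)$ that disturbs $J$. Let $[a,b]$ be one of the pieces, and let $j=J(a)$. Then
$b-a\le\ell$, we have $J=j$ on $[a,b-1]$, and $[a,b]$ is quiet for band $j$. By (c),
at least $W-W/4-\sqrt n\ge W/2$ pieces have length $\ell$.

Suppose that $\min x_T<\Lambda^{-3W}$. Since $\min x_t$ is nondecreasing and
$j+1\le3W$, we have $H_{j+1}(b)<n$ for every piece. Let $\mathcal H(t)=H_{J(t)}(t)$.
Lemma~\ref{lem:grow} gives $H_{j+1}(b)\ge\mathcal H(a)$, with an additional $L$ if
$b-a=\ell$. If $J(b)>j$, then $\mathcal H(b)\ge H_{j+1}(b)$. Otherwise the cut at $b$
comes from a disturbance, and (b) gives $\mathcal H(b)\ge H_{j+1}(b)-\sqrt n$.
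Summing over the pieces,
\[
n\ge\mathcal H(T)\ge\frac{LW}2-\sqrt n\cdot\sqrt n>n,
\]
a contradiction. Hence
$\min x_T\ge\Lambda^{-3W}=\exp(-O(n^{5/6}\tau^{-1/3}\ln^2n))$. Lemma~\ref{lem:red}
gives the upper bound in Theorem~\ref{thm:main}(ii). \qed

\section{Lower Bounds}\label{app:lower}

Rounding up, we may assume that $\tau$ is an integer. For a large absolute constant
$C_0$, put
\[
L=\big\lceil C_0\max\{\tau,(\tau\sqrt n)^{1/3}\}\big\rceil,\qquad
m=\Big\lfloor\frac n{60L}\Big\rfloor,\qquad
B=\tau\Big\lfloor\frac{L^3}{2\tau}\Big\rfloor,\qquad\epsilon=2^{-m}.
\]
If $m<20$ and $n$ is large, then $n/\tau$ is bounded and the lower bound is trivial.
So assume $m\ge20$. Note that $L^3/4\le B\le L^3/2$. The constants hidden in
$O(\cdot)$ below do not depend on $C_0$.

\begin{lemma}[\textbf{Barrier}]\label{lem:bar}
There is a graph sequence on at most $26Lm$ vertices that satisfies (A1) and has
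$G_t\ne G_{t-1}$ only when $\tau$ divides $t$, together with a vertex $o$ and
functions $y_t\ge0$, such that $y_t(o)\ge1$, $\min y_t\le\epsilon$, and
\begin{equation}\label{eq:bar}
(P_ty_t)(v)\le y_{t+1}(v)+\epsilon\qquad\text{whenever }y_{t+1}(v)<1 .
\end{equation}
\end{lemma}

We first deduce the lower bounds. Induction in~\eqref{eq:h} gives
$h_t\le y_t+t\epsilon$. So at time $T=2^{m-3}-1$, some vertex has $h_T\le\frac18$.
Apply the lemma with $2\tau$ in place of $\tau$, and take two copies, one running
$\tau$ steps ahead of the other. Identify their vertices $o$, and attach leaves to
$o$ until there are $n$ vertices. Switches are now at least $\tau$ steps apart.

Each copy contains a vertex from which the walk with matrices $P_{T-1},\dots,P_0$
avoids $o$ with probability at least $\frac78$. Hence $\Th\ge\frac78T$. If $x_0$ is
the indicator of one copy, then $\osc x_T\ge\frac34$, so $\Tc>T$. Since $m$ has order
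$\min\{n/\tau,n^{5/6}\tau^{-1/3}\}$, both lower bounds follow.

It remains to prove Lemma~\ref{lem:bar}. We describe one \emph{round},
$0\le t\le mB$, after which the graph and $y$ return to their initial state up to a
relabeling that fixes $o$. Values of $y_t$ may be raised at any time $t$, since this
preserves~\eqref{eq:bar} for the preceding step. We check the following steps with
the raised values.

\subsection{The backbone}

There are \emph{ports} $0,\dots,10m$. For $j\ge1$, \emph{unit $j$} has $2L$ vertices:
port $j$, the $L-1$ interior vertices of a path from port $j-1$ to port $j$, and $L$
vertices that form a clique with port $j$. The other vertices lie in \emph{depots}.
A vertex of depot $j$ has neighbors only in depot $j$ and at port $j$. Let
\[
p_j(t)=2^{\,t/B+m+1-j}.
\]
Set $y_t=p_j(t)$ on port $j$ and depot $j$. Set $y_t=(1-L^{-2})p_j(t)$ on the other
clique vertices of unit $j$. Interpolate linearly along the paths.

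All these values increase with $t$. At path and depot vertices, $\Delta y=0$. At
port $j\ge1$,
\[
\Delta y\le(p_{j-1}-p_j)/L-L\cdot p_j/L^2=0.
\]
This remains true if further vertices with $y\le p_j$ are attached to the port. At
the other clique vertices,
\[
\Delta y/w\le p_j/L^3\le(2^{1/B}-1)(1-L^{-2})p_j .
\]
So~\eqref{eq:bar} holds.

\subsection{Four operations}

A connected subgraph of a depot is \emph{pendant} if a single edge joins it to the
rest of the graph, and that edge ends at the port. Stars are attached by their
centers. The following operations preserve connectivity and~\eqref{eq:bar}.

\paragraph{Rewiring.} Replace the graph on a depot and its port by any other
connected graph on the same vertices. Insert the new edges first and then delete the
old ones, with one switch per edge. This is harmless because $y$ is constant on
these vertices.

\paragraph{Lifting.} Move a pendant subgraph from depot $j$ to a depot $j'<j$. This
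takes one switch and only raises $y$.

\paragraph{Rebuilding an end.} The \emph{hot end} consists of the ports, units and
depots with index at most $m$. The \emph{cold end} consists of port $4m$, depot $4m$,
and the units and depots beyond them. Either end may be rewired into any connected
graph, as above. Its values may be reassigned, provided that they stay at least $1$
in the hot end and at most $\epsilon$ in the cold end, and that ports $m$ and $4m$
keep their values. Indeed,~\eqref{eq:bar} is vacuous in the hot end. It is automatic
in the cold end, where all vertices and their neighbors have
$y\le p_{4m-1}(mB)\le\epsilon$. No other vertex is affected.

\paragraph{Exchange.} Let $\sigma$ be an integer with $\tau\le\sigma\le B/25$. Take a
pendant star with at most $\sigma$ vertices in depot $j-1$, and a pendant clique with
$\kappa\ge60\sqrt\sigma$ vertices in depot $j+1$. We bring both to depot $j$, using
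two switches and $25\sigma$ steps.

Call the attached vertex of the clique its \emph{hub}. At time $t_0$, move the edge
of the hub from port $j+1$ to port $j$. At time $t_0+\tau$, move the edge of the star
from port $j-1$ to the hub. Let $p=p_j(t_0)$, so that $p\le p_j(t)\le2p$ for
$t_0\le t\le t_0+25\sigma$. From time $t_0$, give the clique the value
\[
a(t)=\frac p2+\frac{(t-t_0)\,p}{200\sigma},
\]
and add $7p/(\kappa-1)$ at the hub. The value of the hub stays at most $3p/4$, so
port $j$ still satisfies~\eqref{eq:bar}. From time $t_0+\tau$, give the center of the
star the value $\frac34p+\eta(t)$ and its leaves the value
$\frac34p+(1+\frac1{2\sigma})\eta(t)$, where
\[
\eta(t)=4p\Big(1-\frac1{6\sigma}\Big)^{t-t_0-\tau}.
\]
Both assignments start at or above the previous values. We check~\eqref{eq:bar} at
the four kinds of vertex.
\begin{itemize}
\item At the hub, $\Delta y\le-7p+2p+5p=0$, and the value increases.
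\item At the other clique vertices,
$\Delta y/w\le7p/(\kappa-1)^2\le p/(200\sigma)$.
\item At the center, $\Delta y\le-\eta/2$ and $w\le2\sigma$. Hence
$\Delta y/w\le-\eta/(6\sigma)$.
\item At a leaf, $\Delta y/w=-\eta/(4\sigma)\le-(1+\frac1{2\sigma})\eta/(6\sigma)$.
\end{itemize}
At time $t_0+25\sigma$ we have $\eta\le4e^{-4}p$, so all these values are at most $p$.
Raise them to $p_j$. The star and the clique now belong to depot $j$, and $O(1)$
further switches make both pendant again. Exchanges on disjoint vertex sets may
overlap in time.

\subsection{The schedule}

Set
\begin{gather*}
s=\max\{\lceil\sqrt n\rceil,10L\},\qquad k=\lceil60\sqrt s\rceil,\qquad
k'=\big\lceil60\sqrt{\max\{k,\tau\}}\big\rceil,\\
g=\lfloor s/k\rfloor,\qquad r=\lceil3Lm/s\rceil,\qquad Q=r(g+1)k .
\end{gather*}
We have $L\ge n^{1/6}$, $k'=O(n^{1/8}+\sqrt L)$ and $s\le Lm/2$. For large $n$ and
$C_0$, it follows that
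\[
g\ge3,\quad 2\le r\le\min\{m/2,s\},\quad 3Lm\le Q\le4Lm,\quad
24k'\le L,\quad \max\{k,\tau\}\le s\le B/25 .
\]
At the start of the round, depot $0$ consists of $o$ and $Q$ other leaves. Depot
$10m$ consists of $Lm$ leaves, called \emph{seeds}. The other depots are empty. There
are at most $26Lm$ vertices in total.

A \emph{block} is a set of $k$ vertices. To \emph{lower} a block from depot $j$ to
depot $j+1$, rewire it into a pendant star. Form a pendant clique from $k'$ seeds and
lift it to depot $j+2$. Perform an exchange with $\sigma=\max\{k,\tau\}$, and then lift
the clique to depot $0$.

A \emph{station} consists of a pendant clique made of one block and a pendant star
made of at most $g$ blocks, both in the same depot. The star may be empty. The
station is \emph{full} if its star has $g$ blocks. The round has stages
$i=0,\dots,8m-1$. Stations carry consecutive integer labels, and before stage $i$,
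station $a$ is in depot $m+i-2a$.

We begin by rebuilding the hot end so that the $Q$ leaves form full stations
$0,\dots,r-1$. Each stage then has three parts.
\begin{enumerate}
\item If the star of the first station is not empty, remove a block from it and
lower that block twice. Rewire the block into the clique of a new first station,
whose star is empty.
\item For every station $a$ except the first, perform an exchange with $\sigma=s$
between its star and the clique of station $a-1$. If the star is empty, just lift
that clique by one depot. The clique now belongs to station $a$, which is in depot
$m+i+1-2a$. These exchanges start $2\tau$ steps apart and run concurrently. The first
station is left with no vertices and is discarded.
\item The former clique of the last station is left over. If that station is not
full, lower this block once and merge it into the star of the station. Otherwise,
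lift it by one depot, where it becomes the clique of a new last station with an empty
star.
\end{enumerate}

After every $g+1$ stages there are again $r$ full stations, with labels increased by
one. So before stage $i$, all labels lie between $0$ and $r+i/4$. The stations then
lie in depots between $i/2$ and $m+i$. In particular, all the depots used above exist.
The stages use at most $3\cdot8m\cdot k'\le Lm$ seeds. After the last stage, all
stations are in the cold end.

Now rebuild the cold end. Use $2Lm$ station vertices to form units $10m+1,\dots,11m$,
with $y$ given by the same formulas as before. Make all other depot vertices of the
cold end leaves of port $11m$. Keep $Lm$ of them as new seeds, and lift the rest to
depot $0$. Then rebuild the hot end into a star centered at port $m$, with $y=p_m$.
Wait until time $mB$ and subtract $m$ from all indices. Since $p_{j+m}(mB)=p_j(0)$ and
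the number of vertices is unchanged, this is the initial state. Throughout the round,
$y(o)\ge1$, and $y\le\epsilon$ at port $10m$.

It remains to check that the schedule fits into $mB$ steps when switches occur only
at multiples of $\tau$. A stage uses $O(k^2+k'^2+r)=O(s)$ switches and waits $O(s)$
further steps for exchanges to finish. The work before and after the stages uses
$O(mL^2+rk^2+mk'^2)=O(mL^2)$ switches. The total time is
\[
O\big(m\tau(\sqrt n+L^2)\big)=O(mL^3/C_0),
\]
which is at most $mB$ when $C_0$ is large. This proves Lemma~\ref{lem:bar} and
completes the proof of Theorem~\ref{thm:main}. \qed

\end{document}
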